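# Lagrange multipliers for the semidefinite program of density functional theory: the condition Δρ ∈ L¹

Claude

*Autonomous unpublished manuscript*

We study the infinite dimensional linear program which asks for the mixed state of $N$ fermions with least energy and a given density $\rho$, where $\sqrt\rho\in H^1(\mathbb R^\nu)$. The pair interaction is nonnegative and form bounded. Under the Borwein–Wolkowicz constraint qualification, a multiplier in $L^1(\rho\,dx)$ exists if and only if $\Delta\rho\in L^1$, and it is then unique (Theorem 3.1). Without the qualification, the same existence criterion holds on the minimal face (Theorem 5.1). It follows that every molecular ground state density has an ensemble Kohn–Sham potential in $L^1(\rho\,dx)$, unique up to a constant. We also construct a ground state, for a smooth non-Coulomb interaction, whose density has a zero.

*Key words:* Infinite dimensional semidefinite programming, constraint qualification, minimal face, dual attainment, $v$-representability, Kohn–Sham potential.

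## 1. Introduction

This paper concerns the linear program

$$p=\inf\{c(\Gamma):\ A\Gamma=\rho,\ \Gamma\in S\}, \tag{P}$$

with the following data. Fix integers $\nu\ge1$, $N\ge2$, $q\ge1$ and an even measurable $w\ge0$ such that

$$\int w|\psi|^2\le C_w\|\psi\|_{H^1}^2\qquad\text{for all }\psi\in H^1(\mathbb R^\nu). \tag{1.1}$$

This includes $w=0$, and $w=1/|x|$ when $\nu=3$. The space $X$ consists of the self-adjoint operators on $\bigwedge^NL^2(\mathbb R^\nu;\mathbb C^q)$ with finite norm $\operatorname{tr}|(1-\Delta)^{1/2}\Gamma(1-\Delta)^{1/2}|$, and $S$ is its positive semidefinite cone. For $\Gamma=\sum_k|\Psi_k\rangle\langle\Psi_k|$ in $S$, put $\Psi=(\Psi_k)$, $|\Psi|^2=\sum_k|\Psi_k|^2$ and

$$A\Gamma(x)=N\int|\Psi(x,x')|^2dx',\qquad c(\Gamma)=\int|\nabla\Psi|^2+W|\Psi|^2,\qquad W=\sum_{i<j}w(x_i-x_j).$$

We always assume

$$\rho\ge0,\qquad \int\rho=N,\qquad \sqrt\rho\in H^1(\mathbb R^\nu). \tag{1.2}$$

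Apart from the normalization, this says exactly that the feasible set $F$ is nonempty. As a function of $\rho$, the value $p$ is Lieb's functional [17]. We take as dual program

$$d=\sup\Big\{\int y\rho:\ y\in L^1(\rho),\ \ \int y_+A\Gamma\le c(\Gamma)+\int y_-A\Gamma\ \text{ for all }\Gamma\in S\Big\}. \tag{D}$$

Here $L^1(\rho)=L^1(\rho\,dx)$. The constraint is $A'y\le c$, arranged so that both sides always have a meaning.

There is no duality gap, and the question is whether $d$ is attained. If $y$ solves (D), then $\rho$ is the density of a mixed ground state in the potential $v=-y$. To describe the densities that arise from a potential is the *$v$-representability problem*, which goes back to Hohenberg and Kohn [13]. The Kohn–Sham method [14] presupposes that a density which is representable for the Coulomb interaction is also representable for $w=0$.

The cone $S$ has empty interior. For such cones Borwein and Wolkowicz [4] introduced the qualification

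$$\overline{\operatorname{cone}}\,(F-S)=X, \tag{CQ}$$

and they treated its failure by passing to the smallest face $S^f$ of $S$ containing $F$; see also [3]. Their attainment theorems require in addition that $A$ have finite rank or that the polar cone be locally compact. Neither holds for (P). We show that for this program the missing hypothesis is exactly

$$\Delta\rho\in L^1(\mathbb R^\nu), \tag{1.3}$$

with the Laplacian taken in the sense of distributions. Neither (1.3) nor (CQ) depends on $w$. The two conditions exclude different obstructions.

**Example 1.1.** Let $\rho=Ce^{-|x^1|-|x|^2}$, where $x^1$ is the first coordinate. This density is positive and Lipschitz, and (CQ) holds. But $\Delta\rho$ has a singular part on a hyperplane. By Theorem 3.1, $d$ is not attained for any $N$ or $w$. Obstructions of this type are discussed in [6, 9].

**Example 1.2.** Let $N=q=2$, $w=0$ and $\rho=C(x^1)^2e^{-|x|^2}$. Now (1.3) holds and $\rho>0$ almost everywhere. Nevertheless $d$ is not attained, and a multiplier appears only when $S$ is replaced by $S^f$. This is verified in Example 5.1.

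Lieb [17] proved that the densities with a multiplier in $L^{3/2}+L^\infty(\mathbb R^3)$ are dense. Attainment is known on lattices [6] and when finitely many moments of $\rho$ are prescribed [8, 11]. The closest earlier results are one dimensional. Sutter, Penz, Ruggenthaler, van Leeuwen and Giesbertz [20] obtain a distributional potential for each strictly positive $H^1$ density on the circle; see also Corso [7]. Their interior point argument uses the embedding $H^1\subset L^\infty$, which fails for $\nu\ge2$.

In the negative direction, a recent preprint [18] gives a molecule with no Kohn–Sham potential in $L^{3/2}+L^\infty$. That class is therefore too small. The class $L^1(\rho)$ asks only that the potential energy converge absolutely. Our existence results concern mixed states, and we make no claim of representability by pure states.

Section 2 identifies the minimal face and interprets (CQ). The main result is Theorem 3.1; its principal step shows that every algebraic multiplier on the minimal face is an explicit functional plus an integrable function. Section 4 treats molecules and gives the ground state whose density vanishes. Section 5 removes (CQ).

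## 2. Preliminaries, the minimal face and the qualification

For $1\le n\le N$, an *$n$-particle state* is a sequence $\Psi=(\Psi_k)$ in $\bigwedge^nL^2(\mathbb R^\nu;\mathbb C^q)$ with $\sum\|\Psi_k\|_{H^1}^2<\infty$. It need not be normalized, and it is *pure* if it has one term. Its density $\rho_\Psi$ and its energy $c(\Psi)$ are defined as in Section 1, with $n$ in place of $N$. Unmarked norms are $L^2$ norms. We write $p(\eta)$ for the value of (P) with right-hand side $\eta$.

We use three standard facts; see [17, Sections 1 and 4].

- **(F1)** For every state, $\sqrt{\rho_\Psi}\in H^1$.
- **(F2)** If $\eta\ge0$ and $\sqrt\eta\in H^1$, then $\eta\in A(S)$.
- **(F3)** If $\Gamma_j\in S$, $c(\Gamma_j)$ is bounded and $A\Gamma_j\to\eta$ in $L^1$, then some $\Gamma\in S$ has $A\Gamma=\eta$ and $c(\Gamma)\le\liminf c(\Gamma_j)$.

Their proofs are the same for all $\nu$ and $w$. The first is the Cauchy–Schwarz inequality. The second uses the Slater determinant of the functions $\sqrt\eta\,e^{2\pi ikG(x^1)}$, $1\le k\le N$, where $G$ is the normalized distribution function of the first marginal of $\eta$. The third follows from tightness and Rellich's theorem.

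By (F3), $p$ is attained, and the sublinear function $p(\cdot)$ is lower semicontinuous on $L^1$. It is therefore the supremum of its continuous linear minorants. Together with weak duality, this gives $d=p$.

Put $\sigma=\sqrt\rho$ and $T=\{\rho>0\}$. Quotients by $\sigma$ or $\rho$ are taken to be zero off $T$. We use repeatedly that the gradient of a Sobolev function vanishes almost everywhere on its zero set. Define

$$\xi=\nabla\sigma/\sigma,\qquad \nabla^\sigma\psi=\nabla\psi-\xi\psi,$$

$$Z=\{\psi\in H^1(\mathbb R^\nu;\mathbb R):\ |\psi|\le C\sigma\text{ for some }C\},\qquad Y=\sigma Z .$$

The space $Z$ is a vector lattice containing $\sigma C_c^\infty$. Let $K_n$ be the vector space of $n$-particle states with $\rho_\Psi\le C\rho$ for some $C$.

**Lemma 2.1.** *Let $\psi\in Z$ and $\varphi=\psi/\sigma$.*

(a) *If $G$ is $C^1$ on a compact interval containing the values of $\varphi$ on $T$, then $\sigma G(\varphi)\in Z$.*

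(b) *Let $\Psi$ be a Hilbert space valued $H^1$ function of $x_1,\dots,x_n$, and suppose that the $x_j$-marginal of $|\Psi|^2$ is at most $C\rho$. Then $\varphi(x_j)\Psi\in H^1$, and the product rule holds with $\nabla\varphi:=\nabla^\sigma\psi/\sigma$.*

(c) *If a real $\chi\in H^1$ vanishes off $T$ and $\xi\chi\in L^2$, then the functions $\chi_k=\max(-k\sigma,\min(\chi,k\sigma))$ lie in $Z$ and tend to $\chi$ in $H^1$.*

**Proof.** For (a), the function $(s,t)\mapsto sG(t/s)$ is Lipschitz on the sector in which $(\sigma,\psi)$ takes its values.

For (b), put

$$\varphi_\varepsilon=\psi/(\sigma+\varepsilon)\in H^1\cap L^\infty. \tag{2.1}$$

These functions are uniformly bounded, and $\sigma|\nabla\varphi_\varepsilon|\le|\nabla\psi|+C|\nabla\sigma|$. On $T$ we have $\varphi_\varepsilon\to\varphi$ and $\sigma\nabla\varphi_\varepsilon\to\nabla^\sigma\psi$. Apply dominated convergence in the product rule for $\varphi_\varepsilon(x_j)\Psi$.

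For (c), $\chi_k=\chi$ outside the sets $\{|\chi|>k\sigma\}$, which decrease to a null set. On these sets $|\nabla\chi_k|=k|\nabla\sigma|\le|\xi\chi|$. □

Use (a) with $G(t)=t^2$ and (F1), and then with $G(t)=\sqrt t$ and (F2). This gives

$$\rho_\Psi\in Y\ \text{ for }\Psi\in K_n,\qquad\quad \rho+t\eta\in A(S)\ \text{ for }\eta\in Y\text{ and small }|t|. \tag{2.2}$$

If $\Psi\in K_n$, then $\xi(x_j)\Psi\in L^2$, because $\int|\xi|^2\rho<\infty$. Hence (c) applies to the real components of almost every slice $\Psi(\cdot,x')$.

We call $\rho$ *connected* if $1_G\sigma\in H^1$, for a measurable set $G$, forces $G\cap T$ or $T\setminus G$ to be null.

**Proposition 2.1.**

(a) *$S^f=\{\Gamma\in S:\ A\Gamma\le C\rho\text{ for some }C\}$, and $A(S^f-S^f)=Y$.*

(b) *(CQ) holds if and only if $Z$ is dense in $H^1(\mathbb R^\nu;\mathbb R)$. In particular, it holds if $\rho$ is continuous and its zero set has $H^1$-capacity zero.*

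(c) *(CQ) implies that $\rho$ is positive almost everywhere and connected.*

**Proof.** The set in (a) is a face containing $F$. If $\Gamma$ belongs to it, (2.2) gives $t>0$ and $\Gamma'\in S$ with $t\Gamma+\Gamma'\in F$. Thus $\Gamma$ lies in every face containing $F$. The second equality also follows from (2.2).

The same argument shows that $\operatorname{cone}(F-S)=S^f-S$. If $Z$ is dense, Slater determinants formed from $Z\otimes\mathbb C^q$ span a dense subspace of the antisymmetric $H^1$ functions. Then $S^f$ is dense in $S$, and (CQ) holds.

If $Z$ is not dense, let $0\ne\Lambda\in H^{-1}$ annihilate it. Applying $\Lambda$ componentwise, we obtain a nonzero continuous functional $\Gamma\mapsto\int|\Lambda\Psi(\cdot,x')|^2dx'$. It is nonnegative on $S$, and it vanishes on $F$ by Lemma 2.1(c). So (CQ) fails. For the last assertion of (b), $Z$ contains $C_c^\infty(T)$, which is then dense.

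For (c), density of $Z$ clearly gives $\rho>0$ almost everywhere. Suppose $1_G\sigma\in H^1$. Truncating $\psi\in Z$ at $\pm C1_G\sigma$ shows that $1_G\psi\in H^1$, with norm at most $\|\psi\|_{H^1}$. By density this holds for all $\psi\in H^1$. Hence $1_G\in H^1_{\rm loc}$, so $1_G$ is constant. □

Define a linear functional on $Y$ by

$$\beta(\sigma\psi)=\int\nabla\sigma\cdot\nabla\psi,\qquad\psi\in Z.$$

It is a weak form of $-\Delta\sigma/\sigma$. For $\Psi\in K_n$ put

$$e_\Psi=\sum_j|\nabla_j^\sigma\Psi|^2+W|\Psi|^2,\qquad\mathcal E(\Psi)=\int e_\Psi .$$

Expanding the squares gives $\mathcal E(\Psi)=c(\Psi)-\int\xi\cdot\nabla\rho_\Psi+\int|\xi|^2\rho_\Psi$. Writing $\rho_\Psi=\sigma\psi$, we find

$$\mathcal E(\Psi)=c(\Psi)-\beta(\rho_\Psi). \tag{2.3}$$

As in [4, Section 5], we now work in the span of the minimal face. An *algebraic multiplier* is a linear map $\ell:Y\to\mathbb R$ with

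$$\ell(A\Gamma)\le c(\Gamma)\ \text{ for }\Gamma\in S^f,\qquad\ell(\rho)=p .$$

No continuity is required.

**Proposition 2.2.** *Algebraic multipliers exist. For $\eta\in Y$, the directional derivative $p'(\rho;\eta)$ is the maximum of $\ell(\eta)$ over all of them.*

**Proof.** By (2.2) and convexity, $p'(\rho;\cdot)$ is finite and sublinear on $Y$. By the Hahn–Banach theorem it is the pointwise maximum of its linear minorants. Such a minorant satisfies $\ell(\pm\rho)\le\pm p$ and $\ell(A\Gamma)\le p(\rho+A\Gamma)-p\le c(\Gamma)$, so it is an algebraic multiplier. Conversely, an algebraic multiplier satisfies $\ell(\rho+t\eta)\le p(\rho+t\eta)$ by Proposition 2.1(a), and is therefore a minorant. □

## 3. The multiplier theorem

When $A$ has finite rank, an algebraic multiplier is an ordinary one. Here it might be a singular measure or a discontinuous functional, and we must determine what it can be. None of the five lemmas below uses (CQ).

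Fix an algebraic multiplier $\ell$ and put $m=\ell-\beta$. Define

$$Q(\Psi)=c(\Psi)-\ell(\rho_\Psi)=\mathcal E(\Psi)-m(\rho_\Psi),\qquad\Psi\in K_n .$$

Then $Q\ge0$ on $K_N$, and a feasible state is optimal exactly when $Q$ vanishes at it. We first bound $Q$ for fewer particles.

**Lemma 3.1.** *There is $\kappa>0$ such that $Q(\Phi)\ge-\kappa\|\Phi\|^2$ for all $\Phi\in K_n$, $1\le n\le N$.*

**Proof.** We pass from $n+1$ to $n<N$. Choose disjoint balls $B_1,\dots,B_N$ and real $f_k\in C_c^\infty(B_k)$ with $\int f_k^2\rho=1$. Choose smooth $\theta_k$ with values in $[0,1]$, equal to $0$ on $\operatorname{supp}f_k$ and to $1$ outside $B_k$. On $\mathbb R^{\nu n}$ put

$$\Theta_k=\prod_{j=1}^n\theta_k(x_j),\qquad\Xi_k=\Theta_k\Big(\sum_l\Theta_l^2\Big)^{-1/2}.$$

Any $n$ points miss one of the balls, so $\sum_l\Theta_l^2\ge1$. Thus the $\Xi_k$ are smooth and symmetric, have bounded gradients, and satisfy $\sum\Xi_k^2=1$. For $\Phi\in K_n$ the densities of the $\Xi_k\Phi$ add up to $\rho_\Phi$. The usual localization identity and the linearity of $m$ give

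$$\sum_kQ(\Xi_k\Phi)=Q(\Phi)+\sum_k\int|\nabla\Xi_k|^2|\Phi|^2\le Q(\Phi)+C\|\Phi\|^2. \tag{3.1}$$

Now add to $\Xi_k\Phi$ a particle in the orbital $f_k\sigma$, with a fixed unit spin vector:

$$\Psi^{(k)}=\frac1{\sqrt{n+1}}\sum_{j=1}^{n+1}(-1)^{j}(f_k\sigma)(x_j)\,(\Xi_k\Phi)(x_1,\dots,\widehat{x_j},\dots,x_{n+1}).$$

At each point at most one term is nonzero. With $t_k=\|\Xi_k\Phi\|^2$, it follows that $\Psi^{(k)}\in K_{n+1}$ has squared norm $t_k$ and density $\rho_{\Xi_k\Phi}+t_kf_k^2\rho$. By (1.1), applied to translates,

$$Q(\Psi^{(k)})\le Q(\Xi_k\Phi)+t_k\Big(\int|\nabla f_k|^2\rho+nC_w\|f_k\sigma\|_{H^1}^2-m(f_k^2\rho)\Big).$$

The bracket is a real number independent of $\Phi$, and $\sum t_k=\|\Phi\|^2$. Sum over $k$, and use (3.1) and the bound for $n+1$ particles. □

Fix an optimal state $\Psi$. Let

$$g(x)=N\int e_\Psi(x,x')\,dx',\qquad\rho_2(x,z)=N(N-1)\int|\Psi(x,z,x'')|^2dx'',$$

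and write $P\varphi(x)=\int\rho_2(x,z)\varphi(z)\,dz$. The function $g$ is nonnegative and integrable, and it vanishes off $T$.

For a ground state of a given potential, the equation for $\sqrt\rho$ contains an extra potential which is bounded below [12, 16]. The next lemma uses that idea in reverse, at a stage when no potential is yet known to exist.

**Lemma 3.2.** *There is $V\in L^1(\rho)$ such that*

$$\ell(\eta)=\beta(\eta)+\int V\eta\qquad\text{for all }\eta\in Y. \tag{3.2}$$

*Almost everywhere on $T$,*

$$-\kappa\le V\le g/\rho+(N-1)\kappa,\qquad\rho V+PV=g. \tag{3.3}$$

**Proof.** Let $0\le\psi\in Z$ and $\varphi=\psi/\sigma$. Expand $\sqrt{N\varphi(x_1)}\,\Psi$ in an orthonormal basis of $L^2(\mathbb R^\nu;\mathbb C^q)$ with respect to the first particle. The coefficients form an $(N-1)$-particle state $\Phi$. Parseval's identity gives $\rho_\Phi=P\varphi\le(N-1)\|\varphi\|_\infty\rho$, so $\Phi\in K_{N-1}$ and $P\varphi\in Y$. It also gives

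$$\|\Phi\|^2=\int\varphi\rho,\qquad\mathcal E(\Phi)\le\int\varphi g .$$

The inequality holds because the terms of $e_\Psi$ that involve the first particle are nonnegative. By Lemma 3.1,

$$m(P\varphi)\le\int\varphi g+\kappa\int\varphi\rho. \tag{3.4}$$

Next put $\Sigma=\sum_j\varphi(x_j)$. By Lemma 2.1(b), the state $\Psi_t=(1+t\Sigma)\Psi$ lies in $K_N$. Its density is

$$\rho+2t(\varphi\rho+P\varphi)+t^2\rho_{\Sigma\Psi}.$$

The coefficient of $2t$ in $\mathcal E(\Psi_t)$ is

$$\int\Sigma e_\Psi+N\operatorname{Re}\int\nabla\varphi(x_1)\cdot\langle\Psi,\nabla_1^\sigma\Psi\rangle=\int\varphi g+\int\nabla\varphi\cdot\big(\tfrac12\nabla\rho-\xi\rho\big)=\int\varphi g .$$

The polynomial $Q(\Psi_t)$ is nonnegative and vanishes at $t=0$. Its linear term is therefore zero:

$$m(\varphi\rho)+m(P\varphi)=\int\varphi g. \tag{3.5}$$

Comparing (3.4) and (3.5) gives $m(\varphi\rho)\ge-\kappa\int\varphi\rho$. Since $\psi\ge0$ was arbitrary,

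$$m(\eta)\ge-\kappa\int\eta\qquad\text{whenever }0\le\eta\in Y .$$

Apply this to $\eta=P\varphi$, whose integral is $(N-1)\int\varphi\rho$, and use (3.5) again. We obtain

$$0\le m(\varphi\rho)+\kappa\int\varphi\rho\le\int\varphi\,d\mu,\qquad d\mu=(g+N\kappa\rho)\,dx .$$

Since $Z/\sigma$ is a lattice, the middle expression defines a linear functional on it of norm at most one for the norm of $L^1(\mu)$. It is thus integration against $\theta\,d\mu$ for some $\theta$ with $|\theta|\le1$. Testing with nonnegative $\varphi\in C_c^\infty$ shows that $\theta\ge0$. This proves (3.2) and the bounds, with $V=\theta(g/\rho+N\kappa)-\kappa$. The equation in (3.3) follows from (3.5) and the symmetry of $\rho_2$. □

Thus $\ell$ is a function exactly when $\beta$ is, and $\beta$ involves only the density.

**Lemma 3.3.** *There is $v_0\in L^1(\rho)$ with $\beta(\eta)=-\int v_0\eta$ on $Y$ if and only if $\Delta\rho\in L^1$. In that case*

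$$v_0=\frac{\Delta\rho}{2\rho}-\frac{|\nabla\rho|^2}{4\rho^2}\qquad\text{on }T. \tag{3.6}$$

**Proof.** For $\varphi\in C_c^\infty$ we have $\beta(\varphi\rho)=\int\varphi|\nabla\sigma|^2+\frac12\int\nabla\varphi\cdot\nabla\rho$. If $v_0$ exists, then $\frac12\Delta\rho=|\nabla\sigma|^2+v_0\rho\in L^1$.

Conversely, let $\Delta\rho\in L^1$. Let $\rho_\delta$ be Gaussian mollifications of $\rho$, and put $\sigma_\delta=\sqrt{\rho_\delta}$. Then $\sigma_\delta\to\sigma$ in $L^2$, and the Cauchy–Schwarz inequality gives $\|\nabla\sigma_\delta\|\le\|\nabla\sigma\|$. Hence $\sigma_\delta\to\sigma$ in $H^1$. Also $\Delta\rho_\delta\to\Delta\rho$ in $L^1$.

Take $\psi\in Z$, with $\varphi_\varepsilon$ as in (2.1), and take $G\in C_c^1(\mathbb R)$ with $G(0)=1$. Integration by parts gives

$$-\tfrac12\int\varphi_\varepsilon G\Big(\frac{\sigma_\delta}R\Big)\Delta\rho_\delta=\int\sigma_\delta G\Big(\frac{\sigma_\delta}R\Big)\nabla\sigma_\delta\cdot\nabla\varphi_\varepsilon+\int\varphi_\varepsilon\frac{\sigma_\delta}RG'\Big(\frac{\sigma_\delta}R\Big)|\nabla\sigma_\delta|^2 .$$

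The functions $G(s)$, $sG(s)$ and $sG'(s)$ are bounded and continuous, so we may let $\delta\to0$. Next let $R\to\infty$, using $\sigma\nabla\varphi_\varepsilon\in L^2$; the last integral tends to zero. Finally let $\varepsilon\to0$. With $\varphi=\psi/\sigma$, the result is

$$-\tfrac12\int_T\varphi\,\Delta\rho=\int\nabla\sigma\cdot\nabla^\sigma\psi=\beta(\sigma\psi)-\int\varphi|\nabla\sigma|^2 .$$

This is the required representation. □

We next check that $Q$ is the form of a self-adjoint operator. The usual perturbation theorem does not apply, since Lemma 3.1 gives $V$ only the relative form bound one.

**Lemma 3.4.** *The form $Q$, on the pure states of $K_N$, is densely defined and closable in $\bigwedge^NL^2(T;\mathbb C^q)$. If $w=0$, the operator of its closure is the sum of $N$ copies of a one-particle operator.*

**Proof.** The form is densely defined because $Z$ is dense in $L^2(T)$. On $Z$ consider

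$$h(\psi)=\int|\nabla^\sigma\psi|^2+(\kappa+1-V)\psi^2 .$$

Lemma 3.1 gives $h(\psi)\ge\|\psi\|^2$, and clearly $h(\psi)=h(\psi_+)+h(\psi_-)$. Moreover, for elements of $Z$,

$$|\psi_k|\le C\sigma\ \text{ and }\ \psi_k\to\psi\text{ in }L^2\quad\text{imply}\quad h(\psi)\le\liminf h(\psi_k). \tag{3.7}$$

Indeed, dominated convergence applies to $V\psi_k^2$ and to $\xi\psi_k$. Along a subsequence on which $h$ is bounded, $\nabla\psi_k$ converges weakly to $\nabla\psi$.

Let $0\le\psi_k\in Z$ tend to zero in $L^2$, with $h(\psi_k)\le C$. Suppose a subsequence converges weakly to $\psi_\infty$ in the completion of $(Z,h)$. For $0\le\chi\in Z$ and $t>0$ we have $h(t\chi-\psi_k)\ge h((t\chi-\psi_k)_+)$. By (3.7),

$$t^2h(\chi)-2t\,h(\chi,\psi_\infty)+C\ge t^2h(\chi).$$

Letting $t\to\infty$ gives $h(\chi,\psi_\infty)\le0$. Taking $\chi=\psi_k$ and passing to the limit gives $\psi_\infty=0$.

On splitting into positive and negative parts, we see that every $h$-bounded sequence tending to zero in $L^2$ is weakly null in the completion. If it is also $h$-Cauchy, it tends to zero there. Thus $h$ is closable.

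Let $\Phi\in K_N$ be pure. For almost every slice of $\Phi$, the truncations in Lemma 2.1(c) converge in $H^1$ and in $L^2((|\xi|^2+|V|)dx)$. The slices therefore lie in the domain of the closure $\bar h$, and $\bar h$ is given on them by the same formula. Hence $Q$ is a restriction of the closed form $\sum_j\bar h_j+W-N(\kappa+1)$, and is closable. When $w=0$, Slater determinants from $Z\otimes\mathbb C^q$ span a core for that closed form. □

The commutation with the one-particle density matrix in the next proof is a known device; see [5, Theorem 2].

**Lemma 3.5.** *If $\rho$ is connected, there is exactly one algebraic multiplier.*

**Proof.** By Lemma 3.2, two multipliers differ by some $U\in L^1(\rho)$ with $\int U\rho=0$. Put $U=0$ off $T$. Both forms $Q$ are nonnegative on $K_N$ and vanish at the optimal state $\Psi$. Thus $\Psi$ is orthogonal, for both forms, to $\chi\Psi$ for every real symmetric $\chi\in C_c^\infty$. Subtracting gives

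$$\sum_jU(x_j)|\Psi|^2=0\quad\text{a.e.}$$

So $(e^{itU})^{\otimes N}$ fixes $\Psi$ for all $t$. Hence $e^{itU}$ commutes with the one-particle density matrix $\gamma$ of $\Psi$. So does the spectral projection $1_G$, where $G=\{U>0\}$.

We can therefore write $\gamma=\sum n_k|\phi_k\rangle\langle\phi_k|$ with each $\phi_k$ carried by $G$ or by its complement. Here $\sum n_k\|\phi_k\|_{H^1}^2<\infty$ and $\sum n_k|\phi_k|^2=\rho$. The function $1_G\sigma$ is the square root of a partial sum of this series, so it lies in $H^1$. By connectedness, either $U>0$ a.e. on $T$ or $U\le0$ a.e. on $T$. Since $\int U\rho=0$, we conclude that $U=0$. □

**Theorem 3.1.** *Assume (1.1), (1.2) and (CQ). Then (D) has an optimal solution if and only if $\Delta\rho\in L^1(\mathbb R^\nu)$. In that case:*

(i) *The solution is unique. It is $y=-v$, where*

$$v=\frac{\Delta\rho}{2\rho}-\frac{|\nabla\rho|^2}{4\rho^2}-V$$

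*and $V\in L^1(\rho)$ satisfies (3.3).*

(ii) *The form $c(\Phi)+\int v\rho_\Phi$, on all antisymmetric $\Phi\in H^1$ with $\int|v|\rho_\Phi<\infty$, is densely defined, nonnegative and closable.*

(iii) *Let $H$ be the operator of its closure. A feasible $\Gamma$ is optimal if and only if its range lies in $\ker H$. In particular, $\rho$ is the density of a mixed ground state of $H$.*

**Proof.** Since $d=p$, a solution of (D) defines an algebraic multiplier. Lemmas 3.2 and 3.3 then give $\Delta\rho\in L^1$.

Conversely, let $\Delta\rho\in L^1$. Proposition 2.2 and the same two lemmas give an algebraic multiplier $\eta\mapsto-\int v\eta$, with $v\in L^1(\rho)$ as in (i). We must extend its inequality from $S^f$ to $S$.

Let $\Phi$ be any pure $N$-particle state. By (CQ) and the proof of Proposition 2.1(b), there are pure $\Phi_k\in K_N$ tending to $\Phi$ in $H^1$. Put

$$\Phi_k'=\min(1,|\Phi|/|\Phi_k|)\,\Phi_k .$$

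Projection onto a centred ball is Lipschitz jointly in the point and the radius. Hence the $\Phi_k'$ are bounded in $H^1$. They lie in $K_N$, satisfy $|\Phi_k'|\le|\Phi|$, and tend to $\Phi$ in $L^2$. By Mazur's theorem, suitable convex combinations $\Phi_k''\in K_N$ tend to $\Phi$ in $H^1$ and almost everywhere, still with $|\Phi_k''|\le|\Phi|$.

In the inequality

$$\int v_-\rho_{\Phi_k''}\le c(\Phi_k'')+\int v_+\rho_{\Phi_k''},$$

bound the last term by $\int v_+\rho_\Phi$ and apply Fatou's lemma on the left. This gives the inequality for $\Phi$, and by summation for every $\Gamma\in S$. So $-v$ solves (D). Uniqueness follows from Proposition 2.1(c) and Lemma 3.5.

If $\int|v|\rho_\Phi<\infty$, the $\Phi_k''$ also converge in $L^2(\sum_j|v(x_j)|\,dx)$. The form in (ii) therefore lies between $Q$ and its closure, and Lemma 3.4 gives (ii). Finally, for feasible $\Gamma=\sum|\Psi_k\rangle\langle\Psi_k|$ we have $c(\Gamma)-p=\sum_kQ(\Psi_k)$. This proves (iii). □

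## 4. Applications and examples

We first verify both hypotheses for molecules. The proof does not need the density to be positive everywhere. We use two published results.

- The density of an eigenfunction of a molecular Coulomb Hamiltonian is real analytic away from the nuclei [10].
- A real analytic set of dimension $k$ has a nonzero fundamental class in its $k$-th Borel–Moore homology with coefficients in $\mathbb Z/2$ [2].

**Theorem 4.1.** *Let $\nu=3$, and let $\rho$ be the density of a pure or mixed ground state of*

$$\sum_{j=1}^N\Big(-\Delta_j-\sum_{a=1}^L\frac{z_a}{|x_j-R_a|}\Big)+\sum_{i<j}\frac1{|x_i-x_j|}.$$

*Then (CQ) and (1.3) hold. Consequently, for every even $w\ge0$ satisfying (1.1), there is $v\in L^1(\rho)$ such that $\rho$ is a mixed ground state density for the pair $(v,w)$, in the sense of Theorem 3.1. This $v$ is unique in $L^1(\rho)$ up to a constant.*

For $w=0$, this $v$ is the Kohn–Sham potential.

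**Proof.** Let $E$ be the ground state energy. The function $E/N+\sum z_a/|x-R_a|$ defines an algebraic multiplier for the Coulomb interaction. So (1.3) holds, by Lemmas 3.2 and 3.3.

A mixed ground state density dominates a positive multiple of a pure one, and $Z$ grows with $\rho$. In proving (CQ) we may therefore take $\rho=\rho_\Psi$ with $\Psi$ pure. Since $\Psi\in H^2$, the map $x\mapsto\Psi(x,\cdot)$ is continuous into $L^2$. Thus $\rho$ is continuous and $T$ is open.

We claim that $T$ is a connected set. Otherwise let $G\ne T$ be a component. By continuity, the functions $1_G(\sigma-\varepsilon)_+$ lie in $H^1$ with bounded norms, so $1_G\sigma\in Z$. Let $\Psi^{(k)}$ be $\Psi$ times the indicator of the configurations with exactly $k$ particles in $G$. Repeated use of Lemma 2.1(b) shows that $\Psi^{(k)}\in H^1$.

The $\Psi^{(k)}$ are antisymmetric and are carried by disjoint sets, so their energies and squared norms add up to those of $\Psi$. Each is therefore zero or a ground state. But $\Psi^{(0)}$ vanishes on the open set $G^N$, and the others vanish on the open set $(T\setminus G)^N$. An eigenfunction is analytic on the complement of the collision set, and this complement is connected. So all the $\Psi^{(k)}$ vanish, a contradiction.

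Let $M=\mathbb R^3\setminus\{R_1,\dots,R_L\}$ and $J=M\setminus T$. By [10], $J$ is a closed analytic subset of $M$ of dimension at most two. The set $M\setminus J$ is connected, and $H^1(M;\mathbb Z/2)=0$. Poincaré duality and the exact sequence of the pair give

$$H_2^{BM}(J;\mathbb Z/2)\cong H^1(M,M\setminus J;\mathbb Z/2)=0 .$$

By [2], $\dim J\le1$. The zero set of $\rho$ is thus a countable union of points and smooth arcs, and has capacity zero in $\mathbb R^3$. Proposition 2.1(b) gives (CQ).

Theorem 3.1 now supplies $v$. If $v'\in L^1(\rho)$ has a ground state with density $\rho$ and energy $E'$, then $E'/N-v'$ defines an algebraic multiplier. Lemma 3.5 shows that $v'-v$ is constant. □

In particular, the molecule of [18] has a Kohn–Sham potential in $L^1(\rho)$.

The next result shows that a theory for strictly positive densities would not cover all ground states, even for smooth data. The symmetry used is familiar from excited atomic states of unnatural parity. We arrange for it to occur in the ground state.

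**Proposition 4.1.** *Let $\nu=N=3$ and $q=2$. There are radial $v,w\in C_c^\infty(\mathbb R^3)$, with $w\ge0$, for which ground states exist and every ground state density vanishes at the origin. No such density is a mixed ground state density of noninteracting fermions in a potential from $L^{3/2}+L^\infty$.*

**Proof.** Choose a radial $v_1\in C_c^\infty$ with $v_1\ge-1$ and equality exactly on $|x|=1$. Choose a radial $w_1\in C_c^\infty$, $w_1\ge0$, whose zero set in $|x|\le2$ is $|x|=\sqrt2$. Let both minima be radially nondegenerate. Regard $\mathbf x=(x_1,x_2,x_3)$ as a $3\times3$ matrix, and put

$$\mathcal V(\mathbf x)=\sum_j(v_1(x_j)+1)+\sum_{i<j}w_1(x_i-x_j).$$

Then $\mathcal V\ge0$, its zero set is $O(3)$, and $\mathcal V\ge1$ outside a compact set. We take $v=\lambda^2v_1$ and $w=\lambda^2w_1$ with $\lambda$ large. Up to a constant the Hamiltonian is $H_\lambda=-\Delta+\lambda^2\mathcal V$, which we first consider on all of $L^2(\mathbb R^9)$. Its spectrum below $\lambda^2$ is discrete.

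*Invariant functions.* Near $O(3)$ write $\mathbf x=O(I+B)$, with $O$ orthogonal and $B$ symmetric. A function invariant under the left action of $O(3)$ depends only on $B$. Up to factors $1+O(|B|)$, its squared gradient is the Euclidean one in $B$, the volume element is constant, and $\mathcal V$ is a quadratic form $\mathcal Q(B)$. This form is positive definite, because the six lengths $|x_i|$ and $|x_i-x_j|$ are local coordinates for $B$.

We apply the harmonic approximation, as in [19]. Localizing on the scale $|B|\sim\lambda^{-2/5}$ costs $O(\lambda^{4/5})$, and outside that scale $\lambda^2\mathcal V\ge C^{-1}\lambda^{6/5}$. By min–max, the first two invariant eigenvalues are $\lambda\mu_1+o(\lambda)$ and $\lambda\mu_2+o(\lambda)$. Here $\mu_1<\mu_2$ are the first two eigenvalues of $-\Delta+\mathcal Q$ on $\mathbb R^6$.

The normalized ground state $\Phi_0>0$ of $H_\lambda$ is invariant under $O(3)$ and under permutations, and its energy $E_0$ is $O(\lambda)$. Every normalized function of energy at most $E_0+1$ has mass $O(1/\lambda)$ outside any fixed neighbourhood of $O(3)$.

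*The fermionic energy.* Let $\chi$ be a smooth odd function of $\det\mathbf x$, multiplied by a cutoff in $|\mathbf x|$, with $\chi=\pm1$ near $O(3)$. Then $\chi\Phi_0$ is antisymmetric, its norm tends to one, and

$$\langle\chi\Phi_0,(H_\lambda-E_0)\chi\Phi_0\rangle=\int|\nabla\chi|^2\Phi_0^2=O(1/\lambda).$$

Taking all spins equal, we see that the fermionic ground state energy is an eigenvalue $E_1\le E_0+O(1/\lambda)$.

*The symmetry of ground states.* Let $\Phi$ be a spin component of a fermionic ground state. Two of the three spins agree, so $\Phi$ is odd under a transposition and $\Phi\perp\Phi_0$. Write $\Phi=\Phi'+\Phi^++\Phi^-$. Here $\Phi'$ has mean zero on $SO(3)$-orbits, while $\Phi^\pm$ are $SO(3)$-invariant and even or odd under $\mathbf x\mapsto-\mathbf x$. Each part is zero or an eigenfunction for $E_1$. The gap between the invariant eigenvalues gives $\Phi^+=0$.

Suppose $\Phi'\ne0$, normalize it, and let $\tilde\Phi$ be its root mean square over orbits. The part of $\nabla\Phi'$ normal to the orbits contributes at least $\int|\nabla\tilde\Phi|^2$ to the kinetic energy. On each orbit the squared angular momentum is at least $2$ on functions of mean zero, and each of the three rotation fields has length at most $|\mathbf x|$. So the tangential part contributes at least $\frac23\int|\Phi'|^2/|\mathbf x|^2$. Since $|\mathbf x|^2=3$ on $O(3)$, we get $E_1\ge E_0+\frac29-o(1)$. This is false for large $\lambda$.

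Thus $\Phi(O\mathbf x)=\det O\cdot\Phi(\mathbf x)$. When $x_1=0$, some reflection fixes $\mathbf x$, so $\Phi(0,x_2,x_3)=0$. The ground states lie in every $H^k$. Hence $\rho$ is smooth, $\rho(0)=0$ and $\rho\le C|x|^2$.

*Noninteracting representations.* Suppose $\rho$ were a noninteracting ground state density for $u\in L^{3/2}+L^\infty$. Such a state occupies the lowest one-particle level. After adding a constant to $u$, we obtain $0\ne\phi\in H^1$ with $\Delta\phi=u\phi$ and $0\le\phi\le C|x|$.

The functions $\theta_\varepsilon=\log(\phi+\varepsilon)$ satisfy $\Delta\theta_\varepsilon+|\nabla\theta_\varepsilon|^2\le|u|$. Testing with the square of a cutoff bounds $\nabla\theta_\varepsilon$ in $L^2_{\rm loc}$. Since $\phi\ne0$, Poincaré's inequality gives $\theta=\log\phi\in H^1_{\rm loc}$, and $\Delta\theta\le|u|$. By Hölder's inequality, the spherical mean $\bar\theta$ satisfies

$$4\pi r^2\bar\theta'(r)\le\int_{|x|<r}|u|=o(r)\qquad\text{for a.e. }r\to0 .$$

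Integration gives $\bar\theta(r)\ge-o(\log(1/r))$. This contradicts $\bar\theta(r)\le\log(Cr)$. □

## 5. Duality on the minimal face

We now drop (CQ). Following [4], we enlarge the dual program to

$$\hat d=\sup\Big\{\int y\rho:\ y\in L^1(\rho),\ \ \int y\,A\Gamma\le c(\Gamma)\ \text{ for all }\Gamma\in S^f\Big\}. \tag{$\hat{\rm D}$}$$

Since $p=d\le\hat d\le p$, there is again no gap. The passage to $S^f$ acts as a Dirichlet condition on the zero set of $\rho$.

**Theorem 5.1.** *Assume only (1.1) and (1.2).*

(i) *The program $(\hat{\rm D})$ has an optimal solution if and only if $\Delta\rho\in L^1(\mathbb R^\nu)$. On $T$, every solution has the form given in Theorem 3.1(i).*

(ii) *Whether or not $\Delta\rho\in L^1$, there is $V\in L^1(\rho)$, bounded below, such that the form*

$$\sum_j\|\nabla_j^\sigma\Phi\|^2+\int W|\Phi|^2-\int V\rho_\Phi \tag{5.1}$$

*is nonnegative and closable on the pure states of $K_N$. The solutions of (P) are exactly the feasible states whose range lies in the kernel of the resulting operator.*

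(iii) *If $\rho$ is connected, then $V$ is unique in $L^1(\rho)$, and so is the solution in (i) when it exists.*

**Proof.** The solutions of $(\hat{\rm D})$ are precisely the elements of $L^1(\rho)$ which define algebraic multipliers. So (i) follows from Proposition 2.2 and Lemmas 3.2 and 3.3. The form (5.1) is $Q$, and Lemma 3.4 gives (ii). Conversely, any $V$ as in (ii) defines an algebraic multiplier through (3.2). Lemma 3.5 then gives (iii). □

The form $\|\nabla^\sigma\psi\|^2$ is the standard way of giving a meaning to $-\Delta+\Delta\sigma/\sigma$ when the potential is not a function [1]. Part (ii) thus says that every density of finite kinetic energy is a mixed ground state density, once this generalized one-particle potential is admitted. The remainder of the potential is always an integrable function. The use of generalized potentials for this purpose was suggested in [6].

Lieb's functional is not Gâteaux differentiable in the usual Lebesgue spaces [15]. At connected densities it is differentiable along the image of the minimal face.

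**Corollary 5.1.** *Let $\rho$ be connected, and let $\eta\in Y$; for example, $\eta=\varphi\rho$ with $\varphi\in C_c^\infty$. Then*

$$\frac{d}{dt}\,p(\rho+t\eta)\Big|_{t=0}=\beta(\eta)+\int V\eta .$$

*For every maximizing sequence $y_k$ of (D) or $(\hat{\rm D})$, the numbers $\int y_k\eta$ converge to this derivative.*

**Proof.** The formula follows from Proposition 2.2 and Lemmas 3.2 and 3.5. For small $|t|$, dual feasibility gives $t\int y_k\eta\le p(\rho+t\eta)-\int y_k\rho$. Let $k\to\infty$, and then let $t\to0$ from each side. □

**Example 5.1.** We return to Example 1.2. The spin singlet with spatial part $\frac12\sigma(x_1)\sigma(x_2)$ is feasible and has $e_\Psi=0$. By (2.3) it is optimal. For this state $g=0$ and $\rho_2=\frac12\rho\otimes\rho$, so (3.3) forces $V=0$. The only solution of $(\hat{\rm D})$ is therefore

$$y=-v_0=\nu+2-|x|^2 .$$

The lowest eigenvalue of $-\Delta-y$ is $-2$. Putting both particles in its eigenfunction shows that $y$ is infeasible for (D). Any solution of (D) would solve $(\hat{\rm D})$, so (D) has none. Thus (CQ) cannot be omitted from Theorem 3.1.

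**Example 5.2.** The densities of Proposition 4.1 satisfy (1.3), since the ground states lie in $H^2$. For $w=0$ they have no multiplier in $L^{3/2}+L^\infty$ on the whole cone, and the obstruction lies at a single point. Theorem 5.1 gives each of them a Kohn–Sham potential in $L^1(\rho)$ on the minimal face.
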